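# The Price of Collinearity in Realized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how often prices must be observed to recover the partial correlation network of an integrated covariance matrix when assets are nearly collinear. Drifts and spot variances are bounded by one, trading times are deterministic with gaps of at most $1/m$, and the noise is independent Gaussian with variance at most $\eta^2$. The network has a fixed degree bound $d\ge3$, its partial correlations are at least $\kappa\le1/8$ in absolute value, and the smallest eigenvalue of the integrated covariance is at least $1/\chi$. For i.i.d. Gaussian data, $\chi$ is known to be irrelevant. We show that, for large $\chi$ and many assets, the necessary and sufficient sampling frequency is
$$m\approx \chi^{3/2}\kappa^{-2}+\eta^2\chi^{5/2}\kappa^{-4}.$$
The exponents of $\chi$ fall to $(1,2)$ without drift, and to $(1/2,1)$ if the covariance is also constant. The graphical lasso applied to any pairwise covariance estimator requires exponents of at least $(2,4)$, even in the last case.

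**Keywords:** Networks, Realized Covariance, Minimax Lower Bounds, Asynchronous Trading

**JEL:** C13, C14, C55, C58

## 1 Introduction

Large panels of financial assets contain close substitutes, such as two share classes of one firm or a fund and its main holdings. Such assets can be hedged almost perfectly. Their partial correlations depend on what is left after hedging, which may be a very small part of their variance.

Brownlees, Nualart, and Sun (2018), henceforth BNS, define a network through the nonzero entries of the inverse integrated covariance matrix. They estimate it by applying the graphical lasso to a realized covariance estimator. Building on Ravikumar, Wainwright, Raskutti, and Yu (2011), they prove consistent selection under drift, stochastic volatility, microstructure noise and asynchronous trading. Their sample size conditions deteriorate polynomially as the smallest eigenvalue $1/\chi$ of the integrated covariance approaches zero. Koike (2020) estimates the inverse without their irrepresentability assumption, but keeps the eigenvalues away from zero. Tao, Wang, and Zhou (2013) find the optimal rate under noise when the covariance itself is sparse.

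One might hope to remove the dependence on $\chi$ altogether. Misra, Vuffray, and Lokhov (2020) do so for i.i.d. Gaussian data. They recover any network on $n$ vertices with degree $d$ and edge strength $\kappa$ from $O(d\kappa^{-2}\log n)$ observations.

We show that this is impossible for realized networks, and we find the best possible dependence. For fixed $d\ge3$ and $\kappa\le 1/8$, and up to logarithms, the required sampling frequency is the power of $\chi$ given in Table 1.

**Table 1: Exponent of $\chi$ in the required sampling frequency**

| Price dynamics | Synchronous, no noise | Asynchronous, no noise | Asynchronous, fixed noise level |
|---|---|---|---|
| Constant covariance, no drift | 0 | 1/2 | 1 |
| Bounded spot variances, no drift | 1 | 1 | 2 |
| Bounded spot variances and drifts | 1 | **3/2** | **5/2** |
| Pairwise estimator and graphical lasso, in any of these models | $\ge2$ | $\ge2$ | $\ge4$ |

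*The zero is due to Misra et al. (2020). The other entries are proved here. The first three rows are minimax exponents.*

Two features that are negligible in standard asymptotics determine the answer. The first is the drift, which raises the exponent under noise from $2$ to $5/2$. Laurent and Shi (2020) document finite sample drift bias in realized measures, whereas our bound applies to all estimators. The second is asynchronicity. We construct two noise-free models with different networks whose observed prices have the same law, apart from an exponentially rare event. One of them has a bounded drift that reacts to stale prices. The idea of offsetting extra diffusion by a drift is familiar from the Fokker–Planck equation (see Song et al. 2021). We apply it to the law of the price conditional on past trades.

The first two exponents in the last column can be anticipated from the efficiency theory of Gloter and Jacod (2001), Reiß (2011) and Bibinger, Hautsch, Malec, and Reiß (2014). That theory treats a fixed, nondegenerate and regular volatility. We need bounds that are uniform as a variance vanishes, with no smoothness. We obtain them from a tracking estimator, which combines pre-averaging (Jacod, Li, Mykland, Podolskij, and Vetter 2009) with sampling at level crossings (Karandikar 1995; Fukasawa 2010).

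Section 2 describes the model and the estimator, and Section 3 states the main results. Section 4 treats synchronous prices and the graphical lasso. Section 5 concludes, and the appendix contains the proofs.

## 2 Methodology

### 2.1 Model

The efficient log-prices of $n$ assets follow
$$y(t)=\int_0^t b(s)\,ds+\int_0^t\Theta(s)\,dB(s),\qquad t\in[0,1],$$
where $B$ is a Brownian motion for a filtration $(\mathcal F_t)$. Write $\Sigma(t)=\Theta(t)\Theta(t)'=(\sigma_{ij}(t))$, $\Sigma^*=\int_0^1\Sigma(t)\,dt$ and $K^*=(\Sigma^*)^{-1}=(k^*_{ij})$. The network $\mathcal E$ consists of the pairs $i\neq j$ for which
$$\rho^{ij}=-k^*_{ij}\big/\sqrt{k^*_{ii}k^*_{jj}}$$
is nonzero. It may be random.

**Assumption 1.** The processes $b$ and $\Theta$ are predictable, with $|b_i(t)|\le1$ and $\sigma_{ii}(t)\le1$ for all $i$ and $t$.

**Assumption 2.** Almost surely, $\lambda_{\min}(\Sigma^*)\ge1/\chi$, every vertex has at most $d$ neighbours, and $|\rho^{ij}|\ge\kappa$ on every edge.

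**Assumption 3.** Let $m\ge3$ be an integer. Asset $i$ is observed on a finite deterministic set $T_i\subset(0,1]$ that meets every interval $(t,t+1/m]\subset[0,1]$. The observations are $x_i(t)=y_i(t)+u_i(t)$ for $t\in T_i$. The $u_i(t)$ are $N(0,\eta_i^2)$ with $0\le\eta_i\le\eta$, and are independent of each other and of $\mathcal F_1$.

Since $\max_i k^*_{ii}\le\lambda_{\max}(K^*)\le(d+1)\max_ik^*_{ii}$, one can read $1/\chi$ as the smallest variance left after hedging an asset with the others.

We consider three nested classes of models, each with a pair of exponents.

- $\mathcal M_3$ contains all models satisfying Assumptions 1–3, and $(\alpha_3,\beta_3)=(3/2,5/2)$.
- $\mathcal M_2$ also requires $b=0$, and $(\alpha_2,\beta_2)=(1,2)$.
- $\mathcal M_1$ further requires $\Sigma(t)$ to be constant and deterministic, and $(\alpha_1,\beta_1)=(1/2,1)$.

The minimax selection risk is $\mathcal R_j=\inf_{\hat{\mathcal E}}\sup_{\mathcal M_j}P(\hat{\mathcal E}\ne\mathcal E)$.

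### 2.2 Estimation

We estimate the variances $V(w)=w'\Sigma^*w$ of sparse portfolios with small relative error, and read the network from them.

Take a window $h\in[1/m,1/4]$, and set $J=\lfloor1/h\rfloor-1$, $t_k=kh$ and $I_k=(t_{k-1},t_k]$. Let $t_i^+$ be the first point of $T_i$ after $t$. The averaged prices of portfolio $w$ are
$$X_k=\frac1h\int_{I_k}\sum_iw_i\,x_i(t_i^+)\,dt,\qquad 1\le k\le J,$$
with $X_k=0$ for $k\le0$.

**Tracking Variance Estimator.** Given a threshold $\tau\ge0$, let $\phi_0=0$ and
$$\phi_k=\begin{cases}X_{k-2}&\text{if }|X_{k-2}-\phi_{k-1}|>\tau,\\ \phi_{k-1}&\text{otherwise.}\end{cases}$$
With $D_k=\phi_k-\phi_{k-1}$, define
$$\hat V(w)=2\sum_{k=1}^JX_kD_k-\phi_J^2 .$$

For $\tau=0$ this is, up to end terms, a flat-top realized kernel (Barndorff-Nielsen, Hansen, Lunde, and Shephard 2008) of the averaged prices. A positive threshold keeps $\phi$ still while the portfolio is calm, so that little noise accumulates in calm periods.

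Let $\bar d=2d+1$ and $q=\lceil10\bar d(\bar d\chi)^{1/2}\rceil$. Let $\mathcal W$ be the set of $w\in q^{-1}\mathbb Z^n$ with at most $\bar d$ nonzero entries and $1/2\le\|w\|_1\le1$.

**Tracking Network Estimator.** For each set $A$ of at most $\bar d$ assets, find a symmetric matrix $\hat\Sigma_A$ satisfying the linear inequalities
$$|\hat V(w)-w'\hat\Sigma_Aw|\le\tfrac{\kappa}{100}\,w'\hat\Sigma_Aw\quad\text{for all }w\in\mathcal W\text{ supported in }A.\tag{1}$$
Let $\hat\rho_A^{ij}$ be its partial correlations. Say that a set $S\not\ni i$ with $|S|\le d$ *separates* $i$ if $|\hat\rho^{ij}_A|\le\kappa/2$ for all such $A\supseteq S\cup\{i\}$ and all $j\in A\setminus(S\cup\{i\})$. The estimated neighbourhood of $i$ is a smallest separating set. If any step is not well defined, return the empty network.

The separation test is adapted from Misra et al. (2020). The search takes polynomial time for fixed $d$. Its purpose is to show what is statistically attainable.

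## 3 Theory

Throughout, let
$$\ell=\frac{\log n}{\kappa^2},\qquad L=\frac{\log(n\chi)\log m}{\kappa^2}.$$

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $d\ge3$, $\chi\ge320$, $0<\kappa\le1/8$ and $\eta\ge0$.*

*(a) For $j=1,2$, we have $\mathcal R_j\ge1/2$ whenever*
$$m\le c\left(\chi^{\alpha_j}\ell+\eta^2\chi^{\beta_j}\ell^2\right).$$

*(b) We have $\mathcal R_3\ge1/2$ whenever*
$$m\le c\left(\frac{\chi^{3/2}}{\kappa^2\log m}+\frac{\eta^2\chi^{5/2}(\log n)^{1/2}}{\kappa^4(\log m)^{3/2}}\right).$$

The examples behind Theorem 1 have deterministic, piecewise constant, positive definite volatility. Their networks are disjoint unions of cliques, so the irrepresentability condition of BNS holds with its best possible constant. Imposing that condition therefore does not help.

**Theorem 2.** *There are constants $c_d,C_d>0$ depending only on $d$, and an absolute constant $C_1$, such that the following holds for $n\ge2$, $\chi\ge1$, $0<\kappa\le1$ and $j\in\{1,2,3\}$. Take $h=c_d/L$ if $j=1$ and $h=c_d/(\chi L)$ otherwise. Take $\tau=C_1(h\log m)^{1/2}$ if $j=2$ and $\tau=0$ otherwise. If*
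$$m\ge C_d\left(\chi^{\alpha_j}L+\eta^2\chi^{\beta_j}L^2\right),\tag{2}$$
*then the tracking network estimator satisfies $P(\hat{\mathcal E}\ne\mathcal E)\le1/n$ for every model in $\mathcal M_j$.*

The two theorems match in $\chi$, $\kappa$ and $\eta$ up to logarithmic factors. For $j=1,2$ the powers of $\log n$ also match.

Informally, the exponents for $\mathcal M_3$ arise as follows. A spread of variance $1/\chi$ must be measured to accuracy $\kappa/\chi$. Mean reversion can bias an estimator with window $h$ by $(h/\chi)^{1/2}$, which forces $h\lesssim\kappa^2/\chi$. The noise then causes an error of order $\eta^2/(mh^{3/2})$, which gives $\chi^{5/2}$. Stale prices perturb each average by $1/(m\sqrt h)$. Unlike the noise, this perturbation is part of the efficient price path, so the drift can be correlated with it. This gives $\chi^{3/2}$.

The last effect comes close to a failure of identification.

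**Proposition 1.** *Let $n=4$, $d=3$, $\eta=0$, $0<\kappa\le1/8$ and $m\ge\chi\ge320$. There are two models in $\mathcal M_3$ with the same trading times, one with two disjoint edges and one with the complete network, such that the total variation distance between the laws of the observations is at most*
$$4m\exp\left(-c\,\frac{\chi^{3/2}}{\kappa^2m}\right),$$
*where $c>0$ is absolute.*

For example, fix $\kappa$ and let $m\asymp\chi^{1.4}\to\infty$. Then no polynomial number of independent trading days can distinguish the two networks.

## 4 Extensions

### 4.1 Synchronous Prices without Noise

Suppose that $\eta=0$ and $T_i=\{1/m,\dots,1\}$ for all $i$. Returns in $\mathcal M_1$ are then i.i.d., and $\chi$ plays no role. Time variation alone brings it back.

**Proposition 2.** *For this observation scheme, under the parameter restrictions of Theorem 1, the minimax risk over $\mathcal M_2$ is at least $1/2$ if $m\le c\chi\ell$. If $m\ge C_d\chi L$, the network estimator with the realized variance of $w'y$ in place of $\hat V(w)$ has risk at most $1/n$ over $\mathcal M_3$.*

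In the example following Proposition 1, one day of synchronous data at the same frequency would thus suffice. The two designs differ only in that half of the assets trade half a tick earlier.

### 4.2 Pairwise Estimators and the Graphical Lasso

Call a symmetric matrix $\overline\Sigma=(\bar\sigma_{ij})$ *pairwise* if its entries above the diagonal are obtained by applying one common measurable rule to the times and prices of assets $i$ and $j$. Its diagonal is unrestricted. This covers the realized covariance, two-scale and kernel estimators used by BNS, with pairwise refresh times and pair-specific bandwidths. The graphical lasso is
$$\hat K_\lambda=\arg\min_{K\succ0}\Big\{\operatorname{tr}(\overline\Sigma K)-\log\det K+\lambda\sum_{i\ne j}|k_{ij}|\Big\}.$$

**Proposition 3.** *Under the parameter restrictions of Theorem 1, suppose that*
$$m\le c\left(\chi^2\ell+\eta^2\chi^4\ell^2\right).$$
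*There is a model in $\mathcal M_1$, with synchronous trading, in which the following holds. For every pairwise $\overline\Sigma$ and every data-dependent $\lambda\ge0$, the probability that $\hat K_\lambda$ exists and has network $\mathcal E$ is at most $1/2$.*

A sharper analysis of the BNS estimator therefore cannot reach the bounds of Theorem 2. Neither can a better pairwise input.

## 5 Conclusions

With bounded drifts and spot variances, the cost of collinearity for networks of bounded degree is $\chi^{3/2}$ under asynchronous trading and $\chi^{5/2}$ under noise, up to logarithms. The graphical lasso with pairwise inputs misses these limits by a polynomial factor.

We have not determined the exact logarithmic factors or the dependence on $d$, and our estimator takes $d$, $\kappa$ and $\chi$ as inputs. The examples for $\mathcal M_3$ have rapidly mean-reverting or trending spreads with large Sharpe ratios. The results for $\mathcal M_2$ bound what can be gained by excluding such drifts.

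## A Technical Appendix

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We set
$$\varepsilon^2=\eta^2/m+1/m^2 .$$

### A.1 Lower bounds

**The network.** Let $v=5/\chi\le1/64$ and $\rho=2\kappa\le1/4$. A *group* consists of four assets with prices
$$(f_1,\ f_1+z_1,\ f_2,\ f_2+z_2).$$
Here $f_1,f_2$ are Brownian motions with variance rate $1/2$. The processes $z_\pm=(z_1\pm z_2)/\sqrt2$ have deterministic variance rates of at most $1/2$, and may have a drift. The four driving Brownian motions are independent.

In a *null* group, $z_\pm$ have no drift and both have integrated variance $v$. In an *alternative* group, their integrated variances are $v(1\pm\rho)$.

With $a=1/(v(1-\rho^2))\ge64$, the concentration matrix of an alternative group has quadratic form
$$2y_1^2+2y_3^2+a\left\{(y_2-y_1)^2-2\rho(y_2-y_1)(y_4-y_3)+(y_4-y_3)^2\right\}.$$
Its largest eigenvalue is at most $2+2/(v(1-\rho))\le\chi$. Its diagonal entries lie in $[a,2a]$, and all its other entries have absolute value at least $a\rho$. The network is therefore complete, with $|\rho^{ij}|\ge\kappa$. Setting $\rho=0$ gives the null group, whose edges are $\{1,2\}$ and $\{3,4\}$. Both satisfy Assumption 2.

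**The observations.** Assets 1 and 3 are observed without noise at times $k/m$. Assets 2 and 4 are observed with noise variance $\eta^2$ at $s_k=(k-\frac12)/m$, for $1\le k\le m$. Further noise could only increase the minimax risk, since the statistician can add it.

Subtract $\frac12\{f_i((k-1)/m)+f_i(k/m)\}$ from the $k$th observation of $f_i+z_i$, and rotate. This shows that the data are equivalent to the grid values of $f_1,f_2$ together with
$$O_k^\pm=z_\pm(s_k)+\zeta_k^\pm,\qquad \zeta_k^\pm\ \text{i.i.d. }N(0,\eta_0^2),\qquad\eta_0^2=\eta^2+\frac1{8m}\ge\frac{m\varepsilon^2}8 .\tag{3}$$
The term $1/(8m)$ is the variance of a Brownian bridge midpoint, which is independent of the grid values. In every construction below, $O^+$, $O^-$ and the grid values are mutually independent.

**Reduction to one group.** Take $M=\lfloor n/4\rfloor\ge256$ independent groups, and let any remaining assets be independent standard Brownian motions. In model $g$, group $g$ is alternative and the others are null. These $M$ models have distinct networks.

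Let $\mathcal K$ be the Kullback–Leibler divergence of the data of an alternative group from those of a null group. By Fano's inequality, with the all-null model as reference, every estimator has average error probability at least $1-(\mathcal K+\log2)/\log M$.

To enforce Assumption 1, we clip the drift processes of $z_\pm$ to $[-\frac12,\frac12]$. This leaves $\Sigma^*$ unchanged, and it leaves the paths unchanged unless clipping occurs. The minimax risk is therefore at least $1/2$ if the unclipped construction satisfies
$$\mathcal K\le\tfrac18\log M\qquad\text{and}\qquad P(\text{clipping occurs})\le\tfrac14 .\tag{4}$$

For positive definite $\Gamma_0$ and $\Gamma_1=\Gamma_0+\Delta$, adding the reverse divergence gives
$$\mathrm{KL}\big(N(0,\Gamma_1)\,\|\,N(0,\Gamma_0)\big)\le\tfrac12\operatorname{tr}(\Gamma_0^{-1}\Delta\Gamma_1^{-1}\Delta).\tag{5}$$
The next lemma uses the standard diagonalization, as in Gloter and Jacod (2001).

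**Lemma 1.** *A Brownian motion is observed with independent $N(0,\eta_0^2)$ errors, $\eta_0\ge0$, at $N$ times spaced $1/m$ apart, the first of which lies in $(0,1/m]$. For $|r|\le1/2$, the divergence of the law with variance rate $\sigma^2(1+r)$ from the law with rate $\sigma^2$ is at most*
$$r^2N\min\{1,\ 2\sigma/(\eta_0\sqrt m)\}.$$

*Proof.* At unit variance rate, the covariance matrix of the signal is dominated by $(\min(j,k)/m)_{j,k\le N}$. Its eigenvalues therefore satisfy
$$\lambda_j\le\Big(4m\sin^2\frac{(2j-1)\pi}{4N+2}\Big)^{-1}\le\frac{9N^2}{4mj^2}.$$
By (5), the divergence is at most $r^2\sum_j\min(1,\sigma^2\lambda_j/\eta_0^2)^2$. This sum is at most $N$. Comparison with an integral also bounds it by $2\sigma N/(\eta_0\sqrt m)$. ∎

**Proof of Theorem 1(a).** For $j=1$, let $z_\pm$ be Brownian motions with rate $v$ under the null and $v(1\pm\rho)$ under the alternative. Lemma 1 with $N=m$, together with (3), gives $\mathcal K\le C\kappa^2/(\varepsilon\sqrt\chi)$.

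For $j=2$, let $z_\pm$ be the sum of a Brownian motion with rate $v/2$ and an independent one that runs only during $[1-2v,1]$. The second has rate $1/4$ under the null and $(1\pm2\rho)/4$ under the alternative. The integrated variances are then as required.

Reveal the first component, which can only increase the divergence. The number $N$ of times $s_k$ in $(1-2v,1]$ is less than $2vm+\frac12$, so $N\le4vm$. Lemma 1 gives $\mathcal K\le C\kappa^2/(\varepsilon\chi)$.

In both cases $\mathcal K\le C\kappa^2/(\varepsilon\chi^{\alpha_j})$. We have $1/\varepsilon\le\min(m,\sqrt m/\eta)$ and $\beta_j=2\alpha_j$. For $c\le1/2$, the hypothesis thus gives $1/\varepsilon\le\sqrt{2c}\,\chi^{\alpha_j}\ell$. Hence (4) holds for small $c$. ∎

**Proof of Proposition 1.** Here $\eta_0^2=1/(8m)$, and $\zeta_k^\pm$ is $\mathcal F_{k/m}$-measurable. We treat each sign separately and drop it from the notation.

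Under the null, $z$ is a Brownian motion with rate $v$. Given $O_1,\dots,O_k$, the law of $z(s_k)$ is $N(\hat z_k,p_k/m)$. Here $\hat z_k$ is a fixed linear function of $O_1,\dots,O_k$, and
$$p_{k+1}=F(p_k),\qquad F(p)=\frac{p+v}{1+8(p+v)}\ge p+v-8(p+v)^2 .$$
The map $F$ is increasing. Since $v\le\sqrt v/8$, we have $F(p)\ge p+v/2$ for $0\le p\le\sqrt v/8$. By induction, $p_k\ge\min\{(k-1)v/2,\sqrt v/8\}$. As $m\ge\chi$, this yields
$$p_k\ge\sqrt v/8\qquad\text{for }k\ge k_0:=\lceil m/2\rceil .$$

The alternative agrees with the null until time $s_{k_0}\le1/2$. Afterwards its variance rate is $v(1+r)$, where $r=\pm\rho/(1-s_{k_0})$. Thus $|r|\le2\rho$, and the integrated variance is $v(1\pm\rho)$. For $k_0\le k<m$, its drift on $(k/m,s_{k+1}]$ is
$$-2m\gamma_k\{z(s_k)-\hat z_k\},\qquad\gamma_k=1-\sqrt{1-rv/p_k},$$
and its drift is zero elsewhere. Here $\hat z_k$ is the same function of the observations as under the null. This drift is predictable. Also $|\gamma_k|\le|r|v/p_k\le1/2$.

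Suppose that, under the alternative, $z(s_k)$ is $N(\hat z_k,p_k/m)$ given $O_1,\dots,O_k$. This is true for $k=k_0$. We have
$$z(s_{k+1})=\hat z_k+(1-\gamma_k)\{z(s_k)-\hat z_k\}+G_k,$$
where $G_k$ is an independent $N(0,v(1+r)/m)$ variable. So $z(s_{k+1})$ is conditionally Gaussian, with mean $\hat z_k$ and variance
$$\frac{p_k-rv}m+\frac{v(1+r)}m=\frac{p_k+v}m ,$$
exactly as under the null. The error $\zeta_{k+1}$ is independent of all these variables. The conditional law of $(z(s_{k+1}),O_{k+1})$ is therefore the same in both models, and the supposition holds for $k+1$. By induction, the observations have identical laws before clipping.

Each of the at most $2m$ drift values is centred Gaussian, with variance
$$4m\gamma_k^2p_k\le4mr^2v^2/p_k\le128\rho^2mv^{3/2}.$$
Clipping thus has probability at most $4m\exp\{-c\chi^{3/2}/(\kappa^2m)\}$, and this bounds the total variation distance. ∎

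**Proof of Theorem 1(b).** For $n_0$ large, part (a) with $j=2$ covers all $m\le\chi/\kappa^2$. So assume $m>\chi/\kappa^2$. By hypothesis, $m$ is at most $2c$ times one of the two terms in the parentheses.

If it is the first term, use the noise-free groups of Proposition 1. They have $\mathcal K=0$ before clipping, and (4) holds for small $c$.

Suppose it is the second term, so that $\eta>0$. Put $h=128\rho^2v\log(16m)$, which exceeds $1/m$. Under the null, let $z_\pm$ be Brownian motions with rate $v$.

For the alternative, set $r=\pm\rho$, $\theta=r/(1+r)$ and $\sigma_1^2=v(1+r)$. Cut time into blocks of length $h$, and stop the last block at time 1. On each block, the increment $Z(s)$ of $z_\pm$ since the start of the block solves
$$dZ(s)=-\frac{\theta Z(s)}{h-\theta s}\,ds+\sigma_1\,dW(s),\qquad Z(0)=0,$$
independently across blocks. The solution is $Z(s)=\sigma_1(h-\theta s)\int_0^s(h-\theta u)^{-1}dW(u)$. Hence
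$$\operatorname{Cov}(Z(s),Z(t))=vs+rvs(1-t/h),\qquad 0\le s\le t\le h .$$

In particular, $\operatorname{Cov}(Z(s),Z(h))=vs$. The covariance function of $z_\pm$ thus equals the null one for times in different blocks. Within a block it differs by at most $\rho vh/4$.

A block contains at most $2mh$ observation times. The two covariance matrices of $O^\pm$ therefore differ by a matrix $\Delta$ with $\|\Delta\|_F^2\le\rho^2v^2m^2h^3/8$. Both dominate $\eta^2I$, so (5) gives
$$\mathcal K\le\frac{\rho^2v^2m^2h^3}{8\eta^4}\le C\,\frac{\kappa^8m^2(\log m)^3}{\eta^4\chi^5}\le Cc^2\log n .$$

It remains to control clipping. Comparing covariances shows that $Z$ has the law of $\sigma_1W(s)+(\sqrt v-\sigma_1)(s/h)W(h)$. This process is bounded by $2\sqrt v\sup_{s\le h}|W(s)|$. The drift is bounded by $2\rho|Z|/h$. On a given block, it therefore exceeds $1/2$ in absolute value with probability at most
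$$2\exp\{-h/(128\rho^2v)\}=1/(8m).$$
There are two signs and at most $m$ blocks, so (4) holds for small $c$. ∎

### A.2 Upper bounds

Fix $w$ with $\|w\|_1\le1$. Write $z=w'y$, $V=V(w)$ and $dz=\mu\,dt+dN$, where $N$ is a martingale with $d\langle N\rangle=\sigma^2dt$. Assumption 1 gives $|\mu|\le1$ and $\sigma^2\le1$.

**Lemma 2.** *Let $0<\delta\le1$ and $x\ge1$. Let $0<V_0\le\Lambda\le1$ be constants with $V\ge V_0$ and $\sigma^2(t)\le\Lambda$. Suppose that*
$$\Lambda h\log m\le p:=\delta^2V_0/x,$$
*and that one of the following holds:*

*(i) $\mu=0$, $\tau=0$, $V_0=\Lambda$ and $\varepsilon^2\le\Lambda h^2$;*

*(ii) $\mu=0$, $\tau=C_1(h\log m)^{1/2}$, $\Lambda=1$ and $\varepsilon^2\le h^2$;*

*(iii) $\tau=0$, $\Lambda=1$, $\varepsilon^2\le h^2\sqrt{V_0}$ and $m^2h\ge(\delta V_0)^{-2}$.*

*Then $|\hat V(w)-V|\le C\delta V$ with probability at least $1-Ce^{-x}$.*

*Proof.* We use finitely many probabilistic bounds, each valid outside an event of probability $Ce^{-x}$, and work on their intersection. Integrals without limits run over $[0,t_J]$, and block quantities with index $k\le0$ are zero.

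Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the noise up to time $t$. Then $X_k$ is $\mathcal G_{t_{k+1}}$-measurable and $\phi_k$ is $\mathcal G_{t_{k-1}}$-measurable. Put $\omega^2=\varepsilon^2/h$. In all three cases, $\omega^2\le\Lambda h\le p$ and $hx\le1$.

Let $\bar z_k=h^{-1}\int_{I_k}z\,dt$ and $\xi_k=X_k-\bar z_k$. Interpolate linearly between the values $\phi(t_k)=\phi_k$. The process $e=z-\phi$ is adapted, and Itô's formula for $e^2$ gives
$$\hat V-V=-\int_{t_J}^1\sigma^2dt-e(t_J)^2+2\int e\,dN+2\sum_k\xi_kD_k+2\int e\mu\,dt .\tag{6}$$

*Step 1: the errors of the averages.* Write $\xi_k=a_k+\tilde a_k+\bar u_k$. The term $\bar u_k$ is the averaged noise. The terms $a_k$ and $\tilde a_k$ are the martingale and drift parts of
$$\frac1h\int_{I_k}\sum_iw_i\{y_i(t_i^+)-y_i(t)\}\,dt=\sum_iw_i\int_0^1 g_{ik}\,dy_i ,$$
where $g_{ik}(s)=h^{-1}\mathrm{Leb}\{t\in I_k:t<s\le t_i^+\}$.

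We have $0\le g_{ik}\le1/(mh)$, with support in $(t_{k-1},t_{k+1}]$. So $a_k$ has quadratic variation at most $2/(m^2h)$. Also $|\tilde a_k|\le1/m\le\omega\sqrt h$.

For each asset, the weights on its ticks sum to one and are at most $1/(mh)$. Hence $\bar u_k$ is Gaussian with variance at most $\eta^2/(mh)$, and it involves only ticks in $(t_{k-1},t_{k+1}]$. It follows that
$$E\big[e^{\lambda(a_k+\bar u_k)}\mid\mathcal G_{t_{k-1}}\big]\le e^{\lambda^2\omega^2},\qquad\lambda\in\mathbb R.\tag{7}$$

For $t\in I_k$ let $Z(t)=z(t)-z(t_{k-1})$, and put $R_k=\sup_{I_k}|Z|+|\xi_k|$. By (7) and the exponential martingale inequality, there is an absolute constant $C_0$ with
$$E\big[\exp\{R_k^2/(C_0\Lambda h)\}\mid\mathcal G_{t_{k-1}}\big]\le2 .$$
Set $r^2=2C_0\Lambda h\log m$ and $Y_k=R_k^2\mathbf 1\{R_k>r\}$. Then
$$E\big[\exp\{Y_k/(2C_0\Lambda h)\}\mid\mathcal G_{t_{k-1}}\big]\le1+2/m .$$
Iterate over even and odd $k$ separately, use $J\le m$, and apply Markov's inequality. This gives the first bound in
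$$\sum_kY_k\le C\Lambda hx\le C\delta^2V_0,\qquad\sum_k\xi_k^2\le\frac{C\omega^2}h,\qquad\sum_ka_k^2\le\frac C{m^2h^2}.\tag{8}$$
The other two follow by the same iteration without truncation, since $J+x\le2/h$.

Choose $C_1=12\sqrt{2C_0}$, so that $\tau=12r$ in case (ii).

*Step 2: stochastic integrals.* We always have $|\phi_k-X_{k-2}|\le\tau$. For $t\in I_k$, each of $|Z(t)|$, $|z(t)-\phi_k|$ and $|e(t)|$ is therefore at most
$$S_k=\tau+2(R_{k-3}+\dots+R_k),\qquad\text{where}\quad S_k^2\le C(p+Y_{k-3}+\dots+Y_k).$$
By (8), the first two terms of (6) are at most $C\delta V$ in absolute value.

Let $H$ be predictable with $|H|\le2S_k$ on $I_k$. By (8),
$$\int H^2\sigma^2dt\le C\Big(pV+\Lambda h\sum_kY_k\Big)\le CpV .$$
The exponential supermartingales with parameters $\pm\delta/p$ now give
$$\Big|\int H\,dN\Big|\le\frac\delta{2p}\int H^2\sigma^2dt+\frac{px}\delta\le C\delta V .\tag{9}$$
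Taking $H=e$ bounds the third term of (6).

*Step 3: the movement of the tracker.* We show that
$$\omega^2\sum_kD_k^2\le CpV.\tag{10}$$

Consider case (ii), and let $\Delta_k=(z(t_{k-1})-\phi_{k-1})^2-(z(t_{k-1})-\phi_k)^2$. Apply Itô's formula to $(z-\phi_k)^2$ on each $I_k$, and sum. With (9), this gives
$$\sum_k\Delta_k\le V+2\sum_k\int_{I_k}(z-\phi_k)\,dN\le CV .$$
If $D_k=0$, then $\Delta_k=0$. Otherwise $|D_k|>12r$ and $\Delta_k=D_k^2-2D_kU_k$, where $U_k=X_{k-2}-z(t_{k-1})$ satisfies $|U_k|\le3\max(R_{k-2},R_{k-1})$.

If $|U_k|\le3r$, then $\Delta_k\ge D_k^2/2$. If $|U_k|>3r$, then
$$\Delta_k\ge D_k^2/2-2U_k^2\ge D_k^2/2-18(Y_{k-2}+Y_{k-1}).$$
Thus $\sum_kD_k^2\le CV$ by (8), and (10) follows.

In cases (i) and (iii), let $Q_k=Z(t_k)^2+h^{-1}\int_{I_k}Z^2dt$ and $Q=\sum_kQ_k$. Put $\gamma(t)=1+(t_k-t)/h\le2$ on $I_k$. Itô's formula gives
$$Q=\int\gamma\sigma^2dt+2\int\gamma Z\,dN+2\int\gamma Z\mu\,dt .$$
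The last term vanishes in case (i). In case (iii) it is at most $4\sqrt{hQ}\le Q/2+8h$, and $h\le V$. By (9),
$$Q\le CV.\tag{11}$$
Now $D_k=X_{k-2}-X_{k-3}$ and $|\bar z_k-\bar z_{k-1}|\le\sqrt{Q_k}+2\sqrt{Q_{k-1}}$. So (8) and (11) yield $\sum_kD_k^2\le C(V+\omega^2/h)$. In both cases $\omega^4/h\le\Lambda hV_0\le pV_0$, which proves (10).

*Step 4: the fourth term of (6).* Since $D_k$ is $\mathcal G_{t_{k-1}}$-measurable, (7) gives exponential supermartingales along even and along odd indices. Taking $\lambda=\pm\delta/p$ and using (10),
$$\Big|\sum_k(a_k+\bar u_k)D_k\Big|\le\frac\delta p\,\omega^2\sum_kD_k^2+\frac{2px}\delta\le C\delta V .$$
By Cauchy–Schwarz, $|\sum_k\tilde a_kD_k|\le(\omega^2\sum_kD_k^2)^{1/2}\le C\delta V$.

*Step 5: the drift term, in case (iii).* On $I_k$, $\phi(t)$ is a convex combination of $X_{k-3}$ and $X_{k-2}$ with deterministic weights. Split $e$ according to $X_l=\bar z_l+(a_l+\tilde a_l)+\bar u_l$.

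For $t\in I_k$ and $l\in\{k-3,k-2\}$,
$$|z(t)-\bar z_l|\le|Z(t)|+2\big(\sqrt{Q_{k-3}}+\sqrt{Q_{k-2}}+\sqrt{Q_{k-1}}\big).$$
The first part therefore contributes at most $C\sqrt{hQ}\le C\delta V$ to $|\int e\mu\,dt|$.

By (8), the second part contributes at most
$$h\sum_l(|a_l|+|\tilde a_l|)\le\frac C{m\sqrt h}\le C\delta V_0 .$$

The third part has the form $\sum_lc_l\bar u_l$, where the $c_l$ are $\mathcal F_1$-measurable and $|c_l|\le h$. The $\bar u_l$ are 1-dependent and independent of $\mathcal F_1$. Given $\mathcal F_1$, this sum is thus centred Gaussian with variance at most $3Jh^2\omega^2\le3p^2$. It is therefore at most $Cp\sqrt x\le C\delta V_0$ in absolute value.

All terms of (6) are now bounded. ∎

**Proof of Theorem 2.** Every $w\in\mathcal W$ has $V(w)\ge v_0:=1/(4\bar d\chi)$, and $|\mathcal W|\le(n(2q+1))^{\bar d}$. Take $\delta$ to be a small absolute multiple of $\kappa$. Take $x$ to be a large multiple of $\log(n\chi)$, depending on $d$.

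For $j=1$, apply case (i) of Lemma 2 with $V_0=\Lambda=V(w)$. For $j=2$ and $j=3$, apply cases (ii) and (iii) with $V_0=v_0$ and $\Lambda=1$. For small $c_d$ we have $h\le1/4$ and $\Lambda h\log m\le p$.

Up to constants depending on $d$, the remaining requirements are $h\ge1/m$,
$$\varepsilon^2\lesssim\chi^{-\beta_j}L^{-2},\qquad\text{and, for }j=3,\qquad m^2\gtrsim\chi^3L/\kappa^2 .$$
They follow from (2), since $\alpha_j\ge\beta_j/2$. A union bound shows that, with probability at least $1-1/n$,
$$|\hat V(w)-V(w)|\le\tfrac\kappa{100}V(w)\qquad\text{for all }w\in\mathcal W.\tag{12}$$
We show that (12) implies exact recovery.

Fix $A$. The submatrix $\Sigma^*_A$ satisfies (1), so $\hat\Sigma_A$ exists. Put $\Delta=\hat\Sigma_A-\Sigma_A^*$. By (1) and (12), $|w'\Delta w|\le0.03\kappa V(w)$ for $w\in\mathcal W$ supported in $A$.

Let $\theta$ be the maximum of $|w'\Delta w|/V(w)$ over all nonzero $w$ supported in $A$, and take a maximizer with $\|w\|_1=1$. Rounding its entries towards zero gives $\tilde w\in\mathcal W$ with
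$$V(w-\tilde w)^{1/2}\le\|w-\tilde w\|_1\le\bar d/q\le V(w)^{1/2}/10 .$$
Since $w'\Delta w=\tilde w'\Delta\tilde w+(w-\tilde w)'\Delta(w+\tilde w)$, we obtain $\theta\le1.21(0.03\kappa)+0.21\theta$. Hence $\theta\le\kappa/20$.

It follows that $\hat\Sigma_A^{-1}$ lies between $(1\pm\kappa/19)(\Sigma_A^*)^{-1}$ in the positive semidefinite order. Each $\hat\rho_A^{ij}$ is then within $\kappa/9$ of the partial correlation $\rho_A^{ij}$ of $\Sigma^*_A$.

Let $\mathcal N_i$ be the true neighbourhood of $i$, and suppose $A\supseteq\mathcal N_i\cup\{i\}$. Column $i$ of $(\Sigma_A^*)^{-1}$ is then the restriction of column $i$ of $K^*$. The diagonal entries of $(\Sigma_A^*)^{-1}$ are at most those of $K^*$. Thus $|\rho_A^{ij}|\ge\kappa$ for $j\in\mathcal N_i$, and $\rho_A^{ij}=0$ for the other $j\neq i$.

Every candidate set $S\supseteq\mathcal N_i$ therefore separates $i$. If $S$ misses a neighbour, the choice $A=S\cup\mathcal N_i\cup\{i\}$ shows that it does not separate $i$. The smallest separating set is $\mathcal N_i$. ∎

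### A.3 Extensions

**Proof of Proposition 2.** For the lower bound, use the groups of Theorem 1(a) with $j=2$, observed synchronously and without noise. Then $z_\pm$ are observed exactly on the grid. After revealing their first components, Lemma 1 with $N\le2vm+1$ gives $\mathcal K\le C\kappa^2m/\chi+1/2$. So (4) holds for small $c$ and large $n_0$.

For the upper bound, take $h=1/m$, $J=m$, $\Lambda=1$ and $V_0=v_0$, with $\delta$ and $x$ as in the proof of Theorem 2. The realized variance minus $V$ equals
$$2\int Z\,dN+2\int Z\mu\,dt .$$
The hypothesis gives $h\log m\le p$. The derivations of (9), for $H=Z$ and $H=\gamma Z$, and of (11) apply with $R_k=\sup_{I_k}|Z|$. The error is thus at most $C\delta V+2\sqrt{hQ}\le C\delta V$. This gives (12), and hence exact recovery. ∎

**Proof of Proposition 3.** We use a property due to Witten, Friedman, and Simon (2011) and Mazumder and Hastie (2012). A set $A$ has no estimated edge to its complement if and only if $|\bar\sigma_{ij}|\le\lambda$ for all $i\in A$ and $j\notin A$.

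This holds whenever the minimizer exists, even for indefinite $\overline\Sigma$. Necessity follows from the optimality condition $|\bar\sigma_{ij}-(\hat K_\lambda^{-1})_{ij}|\le\lambda$. For sufficiency, deleting a nonzero off-diagonal block of $K$ does not increase the trace plus the penalty. It strictly increases the determinant, by Fischer's inequality.

Use the groups of Theorem 1(a) with $j=1$, and observe every asset at times $k/m$ with noise variance $\eta^2$. Let group 1 be alternative and the others null.

For $i\in\{1,2\}$ and $j\in\{3,4\}$, let $B_{ij}$ be the event that $|\bar\sigma_{ij}|$ strictly exceeds the absolute value of the corresponding entry in every other group. Exact recovery requires one of these four entries to exceed $\lambda$ in group 1, and none to do so in another group. It therefore implies one of the events $B_{ij}$.

If all groups were null, each $B_{ij}$ would have probability at most $1/M$, by exchangeability. The event $B_{ij}$ depends only on assets $i$ and $j$ of each group. For the pairs $(1,3)$, $(1,4)$ and $(2,3)$, these data have the same law in null and alternative groups. So $P(B_{ij})\le1/M$ for these three pairs.

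For the pair $(2,4)$, rotation gives two independent Brownian motions. Their rates are $\frac12+v\pm\rho v$ under the alternative and $\frac12+v$ under the null. By Lemma 1 and the hypothesis, for small $c$ the divergence satisfies
$$\mathcal K_{24}\le C\kappa^2\chi^{-2}\min(m,\sqrt m/\eta)\le\tfrac18\log M .$$
The data processing inequality gives $P(B_{24})\le(\mathcal K_{24}+\log2)/\log M\le1/4$. The probability of exact recovery is thus at most $1/4+3/M\le1/2$. ∎
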